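# A short convergence proof for the max-plus fundamental solution of discrete time linear regulator problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Dower showed that, under a smallness condition, the quadratic kernels of their max-plus fundamental solution for discrete time linear regulator problems converge to a block diagonal limit. They deduced a quadratic-plus-constant limit for value functions with non-quadratic terminal payoffs. In this paper, a short and self-contained proof of these results is given. For a controllable system, the kernels are shown to converge whenever they are finite on all horizons beyond an initial one. The proof evaluates their triangle inequality at the origin and takes a trace. A weaker form of the smallness condition yields the asserted lower bound on the limit, with a sharp constant. Convergence of the value function follows by convexity, for terminal payoffs that are recovered from their max-plus duals and satisfy a quadratic growth bound.

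## I. Introduction

The value function of a linear regulator problem with a quadratic terminal payoff is described by a difference Riccati equation. For other terminal payoffs this description is lost, but dynamic programming remains linear over the max-plus algebra. Building on McEneaney's continuous time construction [2], Zhang and Dower [1], [3] used this linearity to represent the value function on horizon $k$ through a quadratic kernel that is independent of the terminal payoff. The kernel is specified by a symmetric $2n\times2n$ matrix $\Theta_k$.

The main convergence theorem of [1], Theorem 4.4, gives a smallness condition on the initial matrix under which $\Theta_k$ tends to a block diagonal matrix whose blocks sum to at least $\rho I$. Theorem 4.5 there passes from kernels to value functions. The proof of Theorem 4.4 has four stages:

1. A nonlinear scalar recursion is compared with two auxiliary recursions.
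2. A Cauchy estimate gives convergence along doubled horizons.
3. Four monotonicity inequalities extend this to multiples of the initial horizon.
4. The remaining horizons are treated by residue class, using a result on stabilizing Riccati solutions from a separate paper.

The underlying matrix operation has a longer history. Up to sign conventions it is the cascade sum of network theory, whose iterates were studied for positive semidefinite matrices by Ando [4] and by Anderson, Morley and Trapp [5]. No priority is claimed for convergence in that setting, and the argument below has not been compared line by line with theirs. The doubling iteration is cyclic reduction for the equation $X+E^TX^{-1}E=D$, see [6]–[9]. Its analysis is organized around the extremal solutions of that equation, and provides convergence rates.

In this paper, all four stages are replaced by the inequality

$$
\Theta_{k+l}\le\operatorname{diag}(\Theta_k^{11},\Theta_l^{22}),
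$$

which compares an optimal path with one forced through the origin. Its diagonal blocks make the diagonal of $\Theta_k$ converge. The difference of its two sides is then positive semidefinite with trace tending to zero, so the whole matrix converges. All horizons are treated together, without any contraction estimate, Riccati equation or spectral argument. Only finiteness of the kernels is needed for convergence. The lower bound on the limit comes from one application of Young's inequality.

Several ingredients are borrowed. Monotonicity of the diagonal blocks, and its use in controlling the off-diagonal blocks, are familiar from cyclic reduction [6], [7]. Routing a path through an equilibrium is the turnpike idea, which also underlies the factorized limits of Bellman kernels in idempotent analysis [10] and the continuous time expansions in [11]. The lower bound is a storage function argument in the sense of Willems [12]. The contribution is the short proof obtained by combining these ideas. No result of [1] is used in it.

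Section II describes the control problem and the duality. Section III constructs the kernels and proves their semigroup law. Section IV contains the convergence proofs, Section V gives examples, and Section VI concludes. Throughout, $\|\cdot\|$ is the spectral norm, and symmetric matrices are ordered by positive semidefiniteness. A symmetric $\Omega\in\mathbb R^{2n\times2n}$ has $n\times n$ blocks $\Omega^{11},\Omega^{12},\Omega^{21},\Omega^{22}$, and

$$
\Omega[y,z]\doteq y^T\Omega^{11}y+2y^T\Omega^{12}z+z^T\Omega^{22}z .
$$

## II. Linear regulator problems and max-plus duality

### A. Optimal control problem

Consider the system $x_{j+1}=Ax_j+Bw_j$, with $x_0=x\in\mathbb R^n$ and $w_j\in\mathbb R^m$.

**Assumption 2.1.** The pair $(A,B)$ is controllable, and $\operatorname{rank}B=m\le n$.

Given $\Phi=\Phi^T>0$ and $\gamma\ge0$, define

$$
(\mathcal S_k\phi)(x)\doteq\sup_{w_0,\dots,w_{k-1}}\Big\{\sum_{j=0}^{k-1}\Big(\tfrac12x_j^T\Phi x_j-\tfrac{\gamma^2}{2}|w_j|^2\Big)+\phi(x_k)\Big\}.
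$$

The value function for a terminal payoff $\Psi:\mathbb R^n\to\mathbb R$ is $W_k\doteq\mathcal S_k\Psi$. Reordering suprema gives

$$
\mathcal S_{k+l}=\mathcal S_k\mathcal S_l,\qquad
\mathcal S_k\Big(\sup_u\{\phi_u+c_u\}\Big)=\sup_u\{\mathcal S_k\phi_u+c_u\}
\tag{1}
$$

for any family of functions $\phi_u$ and constants $c_u$. Terms with $c_u=-\infty$ are omitted.

### B. Basis functions and duality

Three basis functions are considered in [1]:

$$
\psi^1(x,z)\doteq z^Tx,\qquad
\psi^2(x,z)\doteq-\tfrac12(x-z)^TM(x-z),\qquad
\psi^3(x,z)\doteq\begin{cases}0,&x=z,\\-\infty,&x\ne z,\end{cases}
$$

where $M=M^T>0$. Fix $i\in\{1,2,3\}$ and write $\psi=\psi^i$. The dual and inverse dual are

$$
(\mathcal D\phi)(z)\doteq\inf_x\{\phi(x)-\psi(x,z)\},\qquad
(\mathcal D^{-1}a)(x)\doteq\sup_z\{\psi(x,z)+a(z)\}.
$$

For $i=3$, both are the identity.

Two elementary facts about quadratics will be used. First, a quadratic polynomial that is bounded above attains its maximum, and its maximizers are exactly its critical points. Second, maximizing a quadratic form over some of its variables gives a quadratic form in the others, provided that the result is everywhere finite. This is because a solution of the stationarity equations can be chosen linear in the remaining variables. The same facts hold for minimization.

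## III. Max-plus fundamental solution

### A. Kernels

Define the primal and dual kernels by

$$
\mathrm S_k(\cdot,z)\doteq\mathcal S_k\psi(\cdot,z),\qquad
\mathrm B_k(\cdot,z)\doteq\mathcal D\,\mathrm S_k(\cdot,z).
$$

Set $p\doteq n$ if $i=3$ and $m<n$, and $p\doteq1$ otherwise.

For $i=3$, $\mathrm B_k(x,z)=\mathrm S_k(x,z)$ is the best payoff obtainable in steering $x$ to $z$ in $k$ steps. By Assumption 2.1, such steering is possible for all $k\ge p$. The admissible inputs then form a translate of a fixed subspace, and the translation can be chosen linear in $(x,z)$.

**Assumption 3.1.** $\mathrm S_k$ and $\mathrm B_k$ are real-valued for every $k\ge p$.

Under this assumption both kernels are quadratic forms, so that

$$
\mathrm S_k(x,z)=\tfrac12Q_k[x,z],\qquad \mathrm B_k(y,z)=-\tfrac12\Theta_k[y,z]
$$

for symmetric matrices $Q_k$ and $\Theta_k$. These are the matrices $Q_{k,i}$ and $\Theta_{k,i}$ of [1]. Assumption 3.1 says only that they exist, which is a standing premise there. For $i=3$, the theorem of [1] will be proved assuming existence at $k=p$ alone.

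### B. Propagation of the kernels

The following semigroup law is due to [1], [2]. A proof is included for completeness.

**Lemma 3.2.** *Under Assumptions 2.1 and 3.1, for all $k,l\ge p$,*

$$
\mathrm S_k(x,z)=\sup_y\{\psi(x,y)+\mathrm B_k(y,z)\},
\tag{2}
$$

$$
\Theta_{k+l}[y,z]=\inf_u\{\Theta_k[y,u]+\Theta_l[u,z]\}.
\tag{3}
$$

*Proof:* First, $\mathcal D\mathcal D^{-1}a=a$ for any quadratic polynomial $a$ with $\mathcal D^{-1}a$ real-valued. This is trivial for $i=3$. Otherwise, note that $(\mathcal D^{-1}a)(x)-\psi(x,y)\ge a(y)$ for all $x,y$. Since $\nabla_y\psi(x,y)$ is $x$ or $M(x-y)$, any given $y$ is a critical point of $\psi(x,\cdot)+a$ for some $x$. It is then a maximizer, so equality holds for that $x$.

As $\mathcal D\phi=-\mathcal D^{-1}(-\phi)$, it follows also that $\mathcal D^{-1}\mathcal D\phi=\phi$ for any quadratic polynomial $\phi$ with $\mathcal D\phi$ real-valued. This gives (2).

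Now set $C(y,z)\doteq\sup_u\{\mathrm B_k(y,u)+\mathrm B_l(u,z)\}$. By (1) and (2),

$$
\mathrm S_{k+l}(x,z)=\sup_u\{\mathrm S_k(x,u)+\mathrm B_l(u,z)\}=\sup_y\{\psi(x,y)+C(y,z)\}.
$$

The left side is finite, so $C$ is finite, and hence quadratic. Applying $\mathcal D$ gives $\mathrm B_{k+l}=C$, which is (3). ∎

If $\Theta_k^{22}+\Theta_l^{11}>0$, completing the square turns (3) into $\Theta_{k+l}=\Theta_k\circledast\Theta_l$, where

$$
\Omega\circledast\Lambda\doteq
\begin{bmatrix}\Omega^{11}&0\\0&\Lambda^{22}\end{bmatrix}
-\begin{bmatrix}\Omega^{12}\\\Lambda^{21}\end{bmatrix}
(\Omega^{22}+\Lambda^{11})^{-1}
\begin{bmatrix}\Omega^{21}&\Lambda^{12}\end{bmatrix}.
\tag{4}
$$

## IV. Infinite horizon problems

### A. Convergence of the kernels

Convergence requires only the triangle inequality contained in (3).

**Theorem 4.1.** *Let $p\ge1$, and let $\Theta_k\in\mathbb R^{2n\times2n}$, $k\ge p$, be any symmetric matrices such that*

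$$
\Theta_{k+l}[y,z]\le\Theta_k[y,u]+\Theta_l[u,z]
\tag{5}
$$

*for all $k,l\ge p$ and $y,u,z\in\mathbb R^n$. Then $\Theta_k$ converges to a block diagonal matrix.*

*Proof:* Taking $u=0$ in (5), and separately $y=z=0$, gives

$$
\Theta_{k+l}\le\operatorname{diag}(\Theta_k^{11},\Theta_l^{22}),\qquad
\Theta_k^{22}+\Theta_l^{11}\ge0 .
\tag{6}
$$

Fix $y$ and set $t_k\doteq y^T\Theta_k^{11}y$. By (6), $t_j\le t_k$ whenever $j\ge k+p$, and $t_k\ge-y^T\Theta_p^{22}y$. Hence $\limsup_jt_j\le\inf_kt_k$, and $t_k$ has a finite limit. By polarization, $\Theta_k^{11}$ converges to a matrix $\Theta_\infty^{11}$. Likewise, $\Theta_k^{22}$ converges to a matrix $\Theta_\infty^{22}$.

For $j\ge2p$, put $k=\lfloor j/2\rfloor$ and $l=j-k$. The matrix

$$
\operatorname{diag}(\Theta_k^{11},\Theta_l^{22})-\Theta_j
$$

is positive semidefinite by (6), and its trace tends to zero as $j\to\infty$. It therefore tends to zero. That is, $\Theta_j\to\operatorname{diag}(\Theta_\infty^{11},\Theta_\infty^{22})$. ∎

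It remains to bound the limit in terms of the initial matrix. Consider a symmetric $\Omega$ satisfying

$$
\|\Omega^{12}\|^2\le\sigma,\qquad \Omega^{11}+\Omega^{22}\ge\lambda I .
\tag{7}
$$

The first inequality is equivalent to the pair $\Omega^{12}\Omega^{21}\le\sigma I$, $\Omega^{21}\Omega^{12}\le\sigma I$ used in [1]. For $k\ge1$, define the $k$th power of $\Omega$ by

$$
\Xi_k[y,z]\doteq\inf\Big\{\sum_{j=1}^k\Omega[y_{j-1},y_j]\ :\ y_0=y,\ y_k=z\Big\}.
\tag{8}
$$

**Lemma 4.2.** *Suppose that (7) holds with $\lambda\ge2\sqrt\sigma$, and set $\mu\doteq\sqrt{\lambda^2-4\sigma}$. Then (8) is finite, and so defines a symmetric matrix $\Xi_k$. For all $k,l\ge1$,*

$$
\Xi_k^{11}\ge\Omega^{11}-\tfrac{\lambda-\mu}{2}I,\qquad
\Xi_l^{22}\ge\Omega^{22}-\tfrac{\lambda-\mu}{2}I,\qquad
\Xi_k^{11}+\Xi_l^{22}\ge\mu I .
\tag{9}
$$

*Proof:* Let $a,b$ be the numbers $(\lambda\pm\mu)/2$, in either order. They are non-negative, with $a+b=\lambda$ and $ab=\sigma$. Thus $2|y^T\Omega^{12}z|\le a|y|^2+b|z|^2$, and

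$$
\Omega[y,z]\ge y^T(\Omega^{11}-aI)y+z^T(\Omega^{22}-bI)z .
$$

Sum this along a path in (8). Each interior point contributes $y_j^T(\Omega^{11}+\Omega^{22}-\lambda I)y_j\ge0$. So the infimum is finite, and $\Xi_k\ge\operatorname{diag}(\Omega^{11}-aI,\Omega^{22}-bI)$. The two orders of $a,b$ give the first two inequalities of (9). Their sum gives the third. ∎

The hypothesis of [1] on the constants $\sigma,\lambda,\rho>0$ is

$$
\rho^{-2}\sigma<1,\qquad \rho\le\lambda-2\rho^{-1}\sigma(1-\rho^{-2}\sigma)^{-1}.
\tag{10}
$$

It implies $\lambda\ge\rho+2\sigma/\rho$ and, on squaring, $\rho^2\le\lambda^2-4\sigma$. The next theorem therefore contains [1, Theorem 4.2] and both parts of [1, Theorem 4.4].

**Theorem 4.3.** *Fix $\sigma,\lambda,\rho>0$ with $\rho^2\le\lambda^2-4\sigma$.*

1. *Let $\Omega$ be symmetric and satisfy (7). Then $\Xi_k^{22}+\Xi_l^{11}\ge\rho I$ and $\Xi_{k+l}=\Xi_k\circledast\Xi_l$ for all $k,l\ge1$. Moreover, $\Xi_k$ converges to a block diagonal matrix whose blocks sum to at least $\rho I$. In particular, the doubling iteration $\Omega_{k+1}=\Omega_k\circledast\Omega_k$, $\Omega_1=\Omega$, is well defined, satisfies $\Omega_k^{11}+\Omega_k^{22}\ge\rho I$, and has the same limit.*

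2. *Fix $i\in\{1,2,3\}$. Suppose that Assumptions 2.1 and 3.1 hold, and that $\Omega=\Theta_p$ satisfies (7). Then the full sequence $\{\Theta_k\}_{k\ge p}$ converges to $\operatorname{diag}(\Theta_\infty^{11},\Theta_\infty^{22})$, with $\Theta_\infty^{11}+\Theta_\infty^{22}\ge\rho I$. For $i=3$, Assumption 3.1 need only be imposed at $k=p$.*

*Proof:* 1) Lemma 4.2 applies, with $\mu\ge\rho$. Splitting a path in (8) shows that the matrices $\Xi_k$ satisfy (3). Hence they converge by Theorem 4.1, and they compose by (4) in view of (9). The bound (9) passes to the limit. Finally, $\Omega_k=\Xi_{2^{k-1}}$.

2) Convergence follows from Lemma 3.2 and Theorem 4.1. By (3), $\Theta_{kp}=\Xi_k$, so the limit is the one in part 1.

For the last assertion, let $i=3$. Then (1) gives $\mathrm S_{k+l}(x,z)=\sup_u\{\mathrm S_k(x,u)+\mathrm S_l(u,z)\}$ directly, so $\mathrm S_{jp}=-\tfrac12\Xi_j[\cdot,\cdot]$ is finite for all $j\ge1$. Given $k\ge p$, choose $l\ge p$ such that $p$ divides $k+l$. Then

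$$
\mathrm S_k(x,z)+\mathrm S_l(z,0)\le\mathrm S_{k+l}(x,0)<\infty .
$$

Neither term on the left is $-\infty$, by controllability. So $\mathrm S_k$ is finite, and Assumption 3.1 holds. ∎

**Remark 4.4.** Theorem 4.1 supplies no rate, but one is easily recovered under the hypotheses of Theorem 4.3. By (4), $\Xi_{k+1}^{12}=-\Xi_k^{12}(\Xi_k^{22}+\Omega^{11})^{-1}\Omega^{12}$. By (9), the inverted matrix is at least $\tfrac{\lambda+\mu}{2}I$. Hence

$$
\Xi_{k+1}^{12}\Xi_{k+1}^{21}\le\frac{\lambda-\mu}{\lambda+\mu}\,\Xi_k^{12}\Xi_k^{21},
$$

and similarly with the superscripts exchanged. Together with (6), this also gives the auxiliary inequalities of [1, Theorem 4.3].

### B. Convergence of the value function

Convergence of $Q_k$ to a block diagonal matrix is a hypothesis of [1, Theorem 4.5]. It holds automatically.

**Lemma 4.5.** *Under Assumptions 2.1 and 3.1, $Q_k$ converges to a matrix $Q_\infty=\operatorname{diag}(Q_\infty^{11},Q_\infty^{22})$.*

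*Proof:* By Lemma 3.2 and Theorem 4.1, $\Theta_k$ has a block diagonal limit. For $i=3$ this suffices, as $Q_k=-\Theta_k$. Otherwise, write

$$
\psi(x,y)=x^TLy-\tfrac12x^TNx-\tfrac12y^TNy,
$$

where $(L,N)=(I,0)$ for $i=1$ and $(L,N)=(M,M)$ for $i=2$. The supremum (2) is finite for every $x$, so $H_k\doteq\Theta_k^{11}+N>0$. Evaluating it gives

$$
Q_k[x,z]=(Lx-\Theta_k^{12}z)^TH_k^{-1}(Lx-\Theta_k^{12}z)-x^TNx-z^T\Theta_k^{22}z .
\tag{11}
$$

Fix $x$, and let $c(x)$ be the running payoff of some input that steers $0$ to $x$ in $n$ steps. By (1),

$$
c(x)+\mathrm S_k(x,0)\le\mathrm S_{n+k}(0,0)=0 .
$$

Thus $x^TLH_k^{-1}Lx$ is bounded in $k$ for every $x$. So $H_k^{-1}$ is bounded, and the limit of $H_k$ is invertible. Letting $k\to\infty$ in (11) completes the proof. ∎

As in [1], the terminal payoff is required to be recoverable from its dual $\widehat\Psi\doteq\mathcal D\Psi$, meaning that $\Psi=\mathcal D^{-1}\widehat\Psi$. This is no restriction for $i=3$. A real-valued convex function equals its biconjugate [13, Section 12], so it also holds for $i=1$ if $\Psi$ is convex, and for $i=2$ if $\Psi(x)+\tfrac12x^TMx$ is convex.

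**Theorem 4.6.** *Suppose that Assumptions 2.1 and 3.1 hold, and that $\Psi=\mathcal D^{-1}\widehat\Psi$. Define*

$$
\kappa(t)\doteq\sup_z\big\{\widehat\Psi(z)+\tfrac12z^T(Q_\infty^{22}+tI)z\big\},
$$

*and suppose that $\kappa(\varepsilon_0)<\infty$ for some $\varepsilon_0>0$. Then $\kappa(0)$ is finite, and*

$$
W_k(x)\to\tfrac12x^TQ_\infty^{11}x+\kappa(0)
$$

*uniformly on bounded sets.*

*Proof:* Since $\Psi$ is real-valued, $\widehat\Psi\not\equiv-\infty$. So $\kappa$ is a supremum of a nonempty family of nondecreasing affine functions of $t$. It is therefore convex and finite on $(-\infty,\varepsilon_0]$, and hence continuous at $0$.

By (1), $W_k(x)=\sup_z\{\tfrac12Q_k[x,z]+\widehat\Psi(z)\}$. With $\delta_k\doteq\|Q_k-Q_\infty\|$, the inequalities $Q_\infty-\delta_kI\le Q_k\le Q_\infty+\delta_kI$ give

$$
\kappa(-\delta_k)-\tfrac{\delta_k}{2}|x|^2\ \le\ W_k(x)-\tfrac12x^TQ_\infty^{11}x\ \le\ \kappa(\delta_k)+\tfrac{\delta_k}{2}|x|^2 .
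$$

By Lemma 4.5, $\delta_k\to0$, and the assertion follows. ∎

**Remark 4.7.** In [1, Theorem 4.5], $\widehat\Psi$ is assumed to be continuous, with $\widehat\Psi(z)\le-\tfrac12z^T(Q_\infty^{22}+\varepsilon_0I)z$ outside a ball. These conditions imply $\kappa(\varepsilon_0)<\infty$, so Theorem 4.6 contains that result.

## V. Examples

### A. Sharpness of the constants

Let $n=1$, $\Omega^{11}=\Omega^{22}=\lambda/2$ and $\Omega^{12}=-\sqrt\sigma$, with $\lambda,\sigma>0$.

- If $\lambda>2\sqrt\sigma$, doubling maps the diagonal and off-diagonal entries $(d,e)$ to $(d-e^2/(2d),\,-e^2/(2d))$. This preserves $d^2-e^2$. The limiting blocks therefore sum to exactly $\sqrt{\lambda^2-4\sigma}$, so the range of $\rho$ in Theorem 4.3 cannot be enlarged.
- If $\lambda=2\sqrt\sigma$, then $\Xi_k[y,z]=\sqrt\sigma\,(y-z)^2/k$. Thus convergence in Theorem 4.1 need not be geometric.
- If $\lambda<2\sqrt\sigma$, then $\Omega[1,1]<0$. Scaling a long path $0,1,\dots,1,0$ shows that $\Xi_k[0,0]=-\infty$ for large $k$.

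### B. Comparison with the original condition

Condition (10) forces $\lambda\ge\rho+2\sigma/\rho\ge2\sqrt{2\sigma}$, whereas Theorem 4.3 applies whenever $\lambda>2\sqrt\sigma$. For the third example of [1], the reported constants are $\sigma=2.8054$ and $\lambda=6.2655$. Condition (10) admits $\rho$ up to about $5.00$, and Theorem 4.3 admits $\rho$ up to about $5.29$.

## VI. Conclusions

Finite quadratic kernels that satisfy the triangle inequality (5) converge to a block diagonal limit. The proof uses two substitutions and a trace. Together with Young's inequality, this proves the kernel convergence theorem of Zhang and Dower for all three basis functions and along all horizons, under a weaker smallness condition and with a sharp bound on the limit. Under their duality and growth conditions on the terminal payoff, their value function limit then follows from the continuity of a convex function of one variable.
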